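# Online Time Series Forecasting from Short Windows, without Identifying the Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online forecasting of a time series whose dynamics are modulated by a latent Markov process. Recent theory for this model identifies the latent variables from four adjacent observations, which requires injective operators and yields no rate. We show that identification can be skipped when the transition densities are bounded above and below. The latent space may be arbitrary. The law of $\tau$ adjacent observations determines the full-history Bayes forecaster up to excess risk $\tau^{-(1+o(1))\tau}$, and this is sharp. The dependence on the window law is stable and involves no condition number. For a $\beta$-Hölder observation mechanism on $[0,1]^d$, the minimax regret over $T$ rounds is $T^{d/(\beta+d)+o(1)}$, and we attain it in total time $T^{1+o(1)}$. In the exponent, an arbitrary latent process therefore costs no more than one hidden bit.

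## 1 Introduction

An online forecaster sees one trajectory $x_1,x_2,\dots$ and predicts its continuation at every step. Li et al. (2025) model distribution shift in such a stream by a latent Markov process $z_t$ that changes the mapping from $x_{t-1}$ to $x_t$. The observed series is then generally not Markov of any order, and the best forecast depends on the whole history.

Two kinds of theory address this difficulty. The first recovers latent structure from short windows. Building on Hu and Shum (2012), Li et al. use four adjacent observations together with injectivity and eigenvalue separation. Spectral methods give finite-sample bounds for finitely many states, but these involve inverse singular values (Hsu et al., 2012; Kandasamy et al., 2016). The second kind avoids identification. For hidden Markov models with $k$ states, Sharan et al. (2018) reach error $\epsilon$ with windows of length $(\log k)/\epsilon$. Han et al. (2024) obtain the optimal risk, with a running time whose exponent grows with $k$.

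These results leave three questions open. How much does a short window say about long-history forecasting when the latent variables are not identifiable? Does the answer survive estimation error? What regret can an efficient forecaster achieve when the latent state is continuous and high-dimensional?

In this paper, we answer all three under the two-sided density bound that is standard in nonlinear filtering. Our contributions are as follows:

- We prove that any model fitting windows of length $o(\log(1/\epsilon))$ with squared error $\epsilon$ forecasts from the full history with excess risk $\epsilon^{1-o(1)}$.
- We determine the number of adjacent observations that must be matched for excess risk $\epsilon$. It is $(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$.
- We give an almost-linear-time online forecaster with the minimax regret exponent. This exponent depends on neither the latent dimension nor the mixing constant.

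## 2 Problem Setup

Let $(\mathcal Z,\mu)$ and $(\mathcal X,\nu)$ be standard Borel probability spaces. A *model* $P=(\mathcal Z,\mu,K,Q)$ generates data by
$$
z_t\sim K(\cdot\mid z_{t-1})\,\mu,\qquad x_t\sim Q(\cdot\mid x_{t-1},z_t)\,\nu .
$$
This is the generation process of Li et al. (2025), written with densities. The observation space is fixed, while different models may have different latent spaces. Fix $\kappa>1$. All models satisfy:

- **A1 (Bounded and Positive Density):** $\kappa^{-1}\le K,Q\le\kappa$.

The chain $(z_t,x_t)$ is taken to be stationary. The target is $y_t=h(x_{t+1:t+H})\in[0,1]$, for a fixed horizon $H$ and a known function $h$. Bounded vector targets can be treated coordinate by coordinate. Let $p_n$ be the density of $x_{1:n}$, and put
$$
g_n(x_{1:n})=\int p_{n+H}(x_{1:n+H})\,h(x_{n+1:n+H})\,d\nu^H,\qquad
y_t^P=\mathbb E_P[y_t\mid x_{1:t}]=\frac{g_t}{p_t}(x_{1:t}).
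$$

**Definition 1 (Transfer Risk).** The excess risk of using the Bayes forecaster of $P'$ on data from $P$ is
$$\mathcal E(P,P')=\limsup_{t\to\infty}\mathbb E_P\,(y_t^{P'}-y_t^P)^2 .$$

**Definition 2 (Regret).** The regret of forecasts $\hat y_t=\hat y_t(x_{1:t})$ is
$$\mathrm{Reg}_T=\sum_{t\le T}\mathbb E_P\big[(\hat y_t-y_t)^2-(y_t^P-y_t)^2\big]=\sum_{t\le T}\mathbb E_P(\hat y_t-y_t^P)^2 .$$

A latent estimate computed from $x_{1:t}$ carries no information beyond $x_{1:t}$. Thus $y_t^P$ is the best attainable benchmark, even when the model is perfectly identified.

## 3 Theoretical Framework for Forecasting from Short Windows

We first bound the transfer risk by the mismatch on short windows (Theorem 1). We then find the minimal window length (Theorem 2) and the minimax regret (Theorem 3).

### 3.1 Predictive-Risk Analysis

**Theorem 1 (Predictive Risk under Approximate Window Matching).** *There are constants $c,C,L_0>0$, depending only on $\kappa$, such that for all models $P,P'$ and all $L\ge L_0$,*
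$$
\mathcal E(P,P')\le C^L\,\|p_{L+H}-p'_{L+H}\|_2^2+\exp\!\big(-cL(\log L)^{1/5}\big).
$$

**Discussion.** The proof is in Appendix C.4. Filter forgetting alone gives a remainder that is only exponentially small in $L$. Balancing it against $C^L$ loses a power of the window error, and the loss grows with $\kappa$. Our remainder is superexponentially small, which removes that loss. If the squared mismatch is at most $\epsilon$ for $L=\lceil\log(1/\epsilon)/(\log\log(1/\epsilon))^{1/6}\rceil$, then $\mathcal E(P,P')\le\epsilon^{1-o(1)}$. The latent variables of $P'$ need not resemble those of $P$.

### 3.2 The Minimal Number of Adjacent Observations

Let $\Delta_\tau$ be the supremum of $\mathcal E(P,P')$ over all pairs of models with $p_\tau=p'_\tau$.

**Theorem 2 (Sharp Risk under $\tau$ Adjacent Observations).** *For every observation space and target, $\Delta_\tau\le\tau^{-(1-o(1))\tau}$. If $\mathcal X=[0,1]^d$ with Lebesgue measure and $y_t$ is the first coordinate of $x_{t+1}$, then*
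$$\Delta_\tau=\tau^{-(1+o(1))\tau}.$$
*In this case, for every $\kappa>1$, the least $\tau$ with $\Delta_\tau\le\epsilon$ is*
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

**Implication and Proof Sketch.** A fixed forecasting rule can need $\Omega(\log(1/\epsilon))$ observations of context (Appendix C.7). The windows that determine the rule are therefore asymptotically shorter than the context it reads.

The proof is in Appendix C.5. We expand the unnormalized filter of a long sequence in the filters of its subsequences. A contribution that is invisible to subsequences of length $\tau$ must pass through $\tau$ successive orthogonal increments of their spans. The latent transition is Hilbert–Schmidt, so its squared norms on these increments have a bounded sum. Their product is consequently at most $(C/\tau)^\tau$ on average. The edge $x_{t-1}\to x_t$ makes the increments depend on the current observation, and a martingale argument handles this dependence.

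**Connection with Previous Results.** A finite-state hidden Markov process is determined by a window whose length depends on the number of states (Blackwell and Koopmans, 1957; Gilbert, 1959). Theorem 2 is uniform over state spaces. Its lower bound uses non-injective operators, so it lies outside the assumptions of the four-observation results.

### 3.3 Minimax Regret in Almost Linear Time

Fix $\beta>0$ and $R>1$. We now add:

- **A2 (Smoothness in the Observed Variables):** $\mathcal X=[0,1]^d$ with Lebesgue measure, and for each $z$ the map $(x,x')\mapsto Q(x'\mid x,z)$ has $\beta$-Hölder norm at most $R$.

Put $D=2d$. We also consider the subclass without the edge $x_{t-1}\to x_t$, for which we put $D=d$.

**Theorem 3 (Optimal Online Forecasting with Arbitrary Latent Variables).** *There is a forecaster, depending only on $T,\kappa,\beta,d,D,h$, that uses $T^{o(1)}$ operations per round and satisfies*
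$$\mathrm{Reg}_T\le T^{\frac{D}{2\beta+D}+o(1)}$$
*uniformly over models satisfying A1 and A2. Conversely, let $y_t$ be the first coordinate of $x_{t+1}$. For large $T$, every forecaster has $\mathrm{Reg}_T\ge cT^{D/(2\beta+D)}$ on some such model with two latent states.*

The proof is in Appendix C.6.

**Discussion on Assumptions.** No continuity in $z$, rank condition or injectivity is assumed. For example, let $z_t=f(z_{t-1})+e_t$ in $\mathbb R^n$, with noise density proportional to $\exp(-\|e\|)$. Taking $\mu$ to be the noise law, the condition on $K$ holds for every $n$ and every measurable $f$ with $\|f\|\le\log\kappa$. The upper bound on $K$ is essential to Theorem 2. With only the lower bound, $\Delta_\tau$ decays no faster than exponentially (Appendix C.7).

## 4 A Model-Free Blueprint

The forecaster has two parts. An extension procedure turns short-window values into a long-context forecast, and a linear estimator supplies those values.

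### 4.1 Extension Forecaster

For large $L$, set
$$
b=\lceil(\log L)^{1/5}\rceil,\qquad m=\lfloor L/(4b)\rfloor,\qquad q=b^2,\qquad M=bL .
$$
Cut the last $M$ observations into blocks $B_1,\dots,B_L$ of length $b$. For nonempty $S\subseteq[L]$, let $B_S$ be the concatenation of the selected blocks in order. For $f\in\{p,g\}$, write $f(B_S)=f_{b|S|}(B_S)$. Thus a spliced word is evaluated as if its observations were adjacent.

The inputs are estimates $\hat p(B_S),\hat g(B_S)$ for $|S|\le4m$. These involve only words of length at most $L$.

For $|S|=n>4m$, let $i$ be the $\lceil n/2\rceil$-th smallest element of $S$. Put $S_-=S\cap[1,i]$ and $S_+=S\cap[i,L]$. Let $\mathcal U$ and $\mathcal V$ consist of the subsets of $S_-$ and $S_+$, respectively, that contain $i$ and have at most $m$ elements.

1. Set $w_j=2\kappa^8\max\{\hat p(B_j),\kappa^{-b}\}$. For $|S|\le 4m$ and $f\in\{p,g\}$, initialize $\hat F_f(S)=\hat f(B_S)/\prod_{j\in S}w_j$.
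2. Process the larger sets in order of size. Solve, to additive accuracy $2^{-qm}$, the linear program
$$
\min_{\|\gamma\|_1\le8^{n}}\ \max_{V\in\mathcal V}\Big|\hat F_f(S_-\cup V)-\sum_{U\in\mathcal U}\gamma_U\hat F_f(U\cup V)\Big|, \tag{1}
$$
and set $\hat F_f(S)=\sum_{U}\gamma_U\hat F_f(U\cup S_+)$.
3. Output $\hat y_t=\hat F_g([L])/\hat F_p([L])$, clipped to $[0,1]$. Output $0$ if the denominator is not positive.

Every table entry is clipped to $[-1,1]$. The sets used in Step 2 have size at most $n/2+m<3n/4$, so the recursion is well defined. There are $2^{O(L)}$ linear programs of size $2^{O(L)}$, and the running time is $2^{O(L)}$.

**Proposition 1 (Stable Extension).** *Let $L\ge L_0$ and $\varepsilon_L=\exp(-cL(\log L)^{1/5})$. For each model $P$ there is a set $\Omega_P\subseteq\mathcal X^M$ with the following properties.*

1. *Its complement has probability at most $\varepsilon_L$ under every model.*
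2. *If the context lies in $\Omega_P$ and every input is within $\delta$ of its value under $P$, then $|\hat y_t-y_t^P|\le C^L\delta+\varepsilon_L$.*

*The constants depend only on $\kappa$.*

### 4.2 Short-Window Estimators

Under A2, choose
$$L=\lceil\log T/(\log\log T)^{1/6}\rceil,\qquad J=\lceil(\log_2T)/(2\beta+D)\rceil,\qquad r=\lceil\beta\rceil-1 .$$
Let $\Pi_i$ be the orthogonal projection of $L^2([0,1]^d)$ onto functions that are polynomials of degree at most $2r$ on each dyadic cube of side $2^{-i}$. Put $\Pi_{-1}=0$. We use the sparse-grid projection of Smolyak (1963),
$$
\mathsf S_n=\sum_{i_1+\dots+i_n\le DJ/d}\ \bigotimes_{s=1}^n(\Pi_{i_s}-\Pi_{i_s-1}),
$$
and denote its kernel by $\mathsf S_n(w,w')$.

At time $t$ and for $n\le L$, let $\hat g_n(w)$ be the average of $\mathsf S_n(w,x_{s-n+1:s})\,y_s$ over $n\le s\le t-M-H$. Define $\hat p_n$ in the same way with $y_s$ replaced by $1$. These estimates are the inputs to Section 4.1. While $t<2(M+L+H)$, the forecaster outputs $1/2$.

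## 5 Conclusion

Under bounded and positive transition densities, short windows determine the full-history forecaster stably and efficiently, whether or not the latent variables are identifiable. We obtain the sharp window length and the minimax regret exponent.

**Limitation:** A1 excludes arbitrarily slow regime changes for fixed $\kappa$, as well as Gaussian location noise on unbounded spaces. The $o(1)$ terms depend on $\kappa$ and decay very slowly. The algorithmic guarantee is asymptotic, and we report no experiments.

## A Related Works

### A.1 Identification of Latent Dynamics

Hu and Schennach (2008), Hu and Shum (2012), Fu et al. (2025) and Li et al. (2025) study identification through operator diagonalization. Their conclusions concern the latent variables and are qualitative. Ours concern forecasts and are quantitative. We drop injectivity and eigenvalue separation, but require positive lower bounds on the densities.

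### A.2 Prediction with Hidden Markov Models

Han et al. (2024) need no mixing assumption, but their risk bounds grow with the number of states. They also prove conditional computational lower bounds for general hidden Markov models. Kandasamy et al. (2016) treat smooth emissions with finitely many states under rank conditions. Liu and Moitra (2025) avoid condition numbers by using conditional queries. Our forecaster observes one passive trajectory.

### A.3 Sources of the Techniques

Representing likelihoods by operator products, and extending them through linear relations, is classical (Jaeger, 2000; Hsu et al., 2012). The orthogonality argument in Lemma 2 is inspired by the superlinear convergence of Krylov methods for a single compact operator (Nevanlinna, 1993; Moret, 1997). Pollicott (2010) obtains a related superexponential approximation of Lyapunov exponents from short products. Lemma 2 handles noncommuting products whose factors depend on adjacent observations. It uses only subsequences and controls the coefficients. Filter forgetting (Douc et al., 2004), sparse grids and Assouad's method (Tsybakov, 2009) are standard.

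## B Notations

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert–Schmidt norm. Constants $c,C$ may change from line to line. They depend only on $\kappa$, except in C.5–C.7, where they may also depend on $H,\beta,R,d$.

Let $\pi(z,x)\in[\kappa^{-2},\kappa^2]$ be the stationary density, defined pointwise by the invariance equation. On $L^2(\mu)$, define
$$(\mathcal Kv)(z')=\int K(z'\mid z)v(z)\,d\mu(z),\qquad(\mathcal Q(x,x')v)(z)=Q(x'\mid x,z)v(z).$$
Then $\|\mathcal K\|_{\mathrm{HS}}\le\kappa$ and $\|\mathcal Q(x,x')\|\le\kappa$. For $f\in\{p,g\}$,
$$
f_n(x_{1:n})=\big\langle\phi_f(x_n),\ \mathcal K\mathcal Q(x_{n-1},x_n)\mathcal K\cdots\mathcal Q(x_1,x_2)\mathcal K\,\pi(\cdot,x_1)\big\rangle, \tag{2}
$$
where $\phi_p=1$ and $\phi_g(x)(z)=\mathbb E[y_0\mid x_0=x,z_1=z]\in[0,1]$.

## C Proof

### C.1 Elementary Bounds

**Lemma 1.** *Let $\rho=1-\kappa^{-2}$.*

*(i) Given any earlier observations, $x_t$ has a density in $[\kappa^{-1},\kappa]$. Hence any $n$ distinct observations have a joint density in $[\kappa^{-n},\kappa^n]$.*

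*(ii) For words $w,w'$, we have $\kappa^{-4}\le p(ww')/(p(w)p(w'))\le\kappa^4$.*

*(iii) For $t\ge M$, we have $|y_t^P-(g_M/p_M)(x_{t-M+1:t})|\le\rho^M$.*

*Proof.* The conditional density in (i) is an average of values of $Q$.

For (ii), consider the pair $(z,x)$ at the first position of $w'$. Its density given $w$ and its stationary density both lie in $[\kappa^{-2},\kappa^2]$. The Markov property gives the claim.

For (iii), condition on $x_{1:t}$. The $M$ latent transitions from $z_{t-M+1}$ to $z_{t+1}$ have densities proportional to $K(z'\mid z)\ell_s(z')$, where $\ell_s>0$ depends only on $x_{t-M+1:t}$. Each dominates $\kappa^{-2}\ell_s/\int\ell_s\,d\mu$, and so contracts total variation by $\rho$. Thus $\mathbb E[y_t\mid x_{1:t},z_{t-M+1}=z]$ depends on the observations only through the last $M$, and has oscillation at most $\rho^M$ in $z$. Both forecasts are averages of this function. ∎

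### C.2 Approximation by Subsequences

A *system* over a measurable alphabet consists of a separable real Hilbert space, an operator $\mathsf K$ with $\|\mathsf K\|_{\mathrm{HS}}\le1$, operators $\mathsf Q(B,B')$, and vectors $\alpha(B),\phi(B)$. The last three have norm at most $1$ and depend measurably on the letters. Define
$$
u(B_1)=\alpha(B_1),\qquad u(B_{1:n+1})=\mathsf Q(B_n,B_{n+1})\mathsf Ku(B_{1:n}).
$$
The *value* of a word is $\mathsf f(B_{1:n})=\langle\phi(B_n),\mathsf Ku(B_{1:n})\rangle$.

**Lemma 2 (Subsequence Approximation).** *Let $B_1,\dots,B_n$ be i.i.d. letters with any law, and let $m,q\ge1$ be integers. Put $v_U=\mathsf Ku(B_U)$ and $\mathcal U=\{U\subseteq[n]:n\in U,\ |U|\le m\}$.*

*(a) We have $\mathbb E\,\mathrm{dist}\big(v_{[n]},\mathrm{span}\{v_U:U\in\mathcal U\}\big)^2\le8^n(e/m)^m$.*

*(b) With probability at least $1-2^n(2e)^m m^{-m/(2q)}$, there are coefficients $(c_U)_{U\in\mathcal U}$ such that*
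$$\|c\|_1\le8^n,\qquad\Big\|v_{[n]}-\sum_Uc_Uv_U\Big\|\le8^n2^{-qm}.$$

*Proof.* The case $n\le m$ is trivial, so assume $n>m$. Fix $\theta\in[0,1]$, with the convention $0^0=1$.

**Step 1: Recording the coefficients.** Enlarge the Hilbert space by a direct summand with orthonormal basis $(e_U)_{U\subseteq[n-1]}$. For a letter $B$, define
$$
G_U(B)=\big(u(B_UB),\ \theta^{|U|}e_U\big),\qquad V_{t,j}(B)=\mathrm{span}\{G_U(B):U\subseteq[t-1],\ |U|<j\}.
$$
These spaces increase in both $t$ and $j$, and $V_{t,0}=\{0\}$. Let $W_{t,j}(B)$ be the orthogonal complement of $V_{t,j-1}(B)$ in $V_{t,j}(B)$. Let $\sigma_{t,j}(B)$ be the Hilbert–Schmidt norm of $\mathsf K\oplus0$ restricted to $W_{t,j}(B)$. The function $\sigma_{t,j}(\cdot)$ is determined by $B_{1:t-1}$, and is measurable by Gram–Schmidt.

Suppose $t_1<\dots<t_m$. For $j<j'$ we have $W_{t_j,j}(B)\subseteq V_{t_{j'},j'-1}(B)$. Hence the spaces $W_{t_j,j}(B)$ are mutually orthogonal, and
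$$
\sum_{j=1}^m\sigma_{t_j,j}(B)^2\le1\quad\text{for every letter }B. \tag{3}
$$

**Step 2: Expansion along paths.** Let $E_te_U=e_{U\cup\{t\}}$ if $U\subseteq[t-1]$, and $E_te_U=0$ otherwise. Define the contractions
$$
R_t=\mathsf Q(B_t,B_{t+1})\mathsf K\oplus\theta E_t\quad(t<n),\qquad R_n=\mathsf K\oplus\theta I .
$$
For $t<n$ and $U\subseteq[t-1]$, we have $R_tG_U(B_t)=G_{U\cup\{t\}}(B_{t+1})$. Thus $R_t$ maps $V_{t,j}(B_t)$ into $V_{t+1,j+1}(B_{t+1})$. For every $t\le n$, the squared norm of $R_t$ on $W_{t,j}(B_t)$ is at most $\sigma_{t,j}(B_t)^2+\theta^2$.

Start with the single piece $G_\emptyset(B_1)\in W_{1,1}(B_1)$, labelled $\{1\}$. Its norm is at most $\sqrt2$. Given a piece at time $t<n$ with label $A$, lying in $V_{t,|A|}(B_t)$, apply $R_t$ and split the result orthogonally:

- The component in $V_{t+1,|A|}(B_{t+1})$ keeps the label $A$.
- The component in $W_{t+1,|A|+1}(B_{t+1})$ gets the label $A\cup\{t+1\}$.

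At time $n$ this gives $G_{[n-1]}(B_n)=\sum_A\xi_A$, with $2^{n-1}$ pieces.

If $A=\{t_1<t_2<\cdots\}$, the ancestor of $\xi_A$ at time $t_j$ lies in $W_{t_j,j}(B_{t_j})$. All maps involved are contractions, so for $|A|>m$,
$$\|R_n\xi_A\|^2\le2\prod_{j=1}^m\big(\sigma_{t_j,j}(B_{t_j})^2+\theta^2\big).$$
The pieces with $|A|\le m$ lie in $V_{n,m}(B_n)$. Write their sum as $\sum_{U\in\mathcal U}c_UG_{U\setminus\{n\}}(B_n)$, subtract it from $G_{[n-1]}(B_n)$, and apply $R_n$. The two components of the result are
$$v_{[n]}-\sum_Uc_Uv_U\qquad\text{and}\qquad\theta^ne_{[n-1]}-\sum_Uc_U\theta^{|U|}e_{U\setminus\{n\}}.$$
The basis vectors here are distinct because $n>m$. Therefore
$$
\Big\|v_{[n]}-\sum_Uc_Uv_U\Big\|^2+\theta^{2m}\|c\|_2^2\le4^n\max_{t_1<\dots<t_m}\prod_{j=1}^m\big(\sigma_{t_j,j}(B_{t_j})^2+\theta^2\big). \tag{4}
$$

**Step 3: Averaging over the letters.** Fix one of the at most $2^n$ tuples. Write $\sigma_j=\sigma_{t_j,j}(B_{t_j})$ and $s_j=\mathbb E[\sigma_j^2\mid B_{1:t_j-1}]$. Integrating (3) against the common law of the letters gives $\sum_js_j\le1$. By successive conditioning, $\prod_j(1+m\sigma_j^2)/(1+ms_j)$ has mean $1$. Hence
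$$
\mathbb E\prod_{j=1}^m(1+m\sigma_j^2)\le e^m. \tag{5}
$$

For (a), take $\theta=0$. Then (5) gives $\mathbb E\prod_j\sigma_j^2\le(e/m)^m$, and we bound the maximum in (4) by a sum.

For (b), take $\theta=2^{-q}$, and let $N$ count the indices with $\sigma_j>\theta$. By (5) and Markov's inequality,
$$\Pr\big(N>m/(2q)\big)\le e^m(1+m\theta^2)^{-m/(2q)}\le(2e)^mm^{-m/(2q)} .$$
If $N\le m/(2q)$, the product in (4) is at most $2^m\theta^{2(m-N)}\le4^m\theta^{2m}$. When this holds for all tuples, (4) bounds the error by $4^n\theta^m$ and $\|c\|_2$ by $4^n$. Finally, $\|c\|_1\le2^{n/2}\|c\|_2\le 8^n$. ∎

### C.3 Proof of Proposition 1

Put $\epsilon=2^{-qm}$. Call a table $F$, defined on nonempty subsets of $[L]$ with values in $[-1,1]$, *reducible* if the following holds. For every $S$ with $n=|S|>4m$, there are $c,c'$ with $\|c\|_1,\|c'\|_1\le8^n$ such that
$$
\Big|F(S_-\cup V)-\sum_{U\in\mathcal U}c_UF(U\cup V)\Big|\le8^n\epsilon\quad\text{for }V\in\mathcal V, \tag{6}
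$$
$$
\Big|F(U\cup S_+)-\sum_{V\in\mathcal V}c'_VF(U\cup V)\Big|\le8^n\epsilon\quad\text{for }U\in\mathcal U\cup\{S_-\}. \tag{7}
$$
Reducibility is preserved when $F(S)$ is multiplied by $\prod_{j\in S}r_j$ with $r_j\in[0,1]$. Indeed, multiply $c_U$ by $\prod_{j\in S_-\setminus U}r_j$ and $c'_V$ by $\prod_{j\in S_+\setminus V}r_j$.

**Step 1: Reducible tables extend stably.** Suppose $F$ is reducible and $\hat F$ is initialized with error at most $\delta'$. We claim that
$$|\hat F(S)-F(S)|\le2^{28|S|}(\delta'+\epsilon). \tag{8}$$

We use induction on $n=|S|$, the case $n\le4m$ being immediate. Put $\Lambda=8^n$ and $\eta=2^{21n}(\delta'+\epsilon)$. All entries used to compute $\hat F(S)$ have error at most $\eta$, since their sets have size at most $3n/4$.

By (6), $c$ is feasible in (1) with objective at most $\Lambda\epsilon+(1+\Lambda)\eta$. The computed $\gamma$ therefore has objective at most $3\Lambda\eta$. Define
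$$\Gamma(V)=F(S_-\cup V)-\sum_U\gamma_UF(U\cup V).$$
Then $|\Gamma(V)|\le5\Lambda\eta$ for $V\in\mathcal V$. By (7),
$$|\Gamma(S_+)|\le\Big|\sum_Vc'_V\Gamma(V)\Big|+(1+\Lambda)\Lambda\epsilon\le7\Lambda^2\eta .$$
Thus $|\hat F(S)-F(S)|\le7\Lambda^2\eta+\Lambda\eta\le2^{28n}(\delta'+\epsilon)$. Clipping cannot increase the error.

**Step 2: Systems give reducible tables.** For a system, define backward vectors by
$$u^*(B_n)=\phi(B_n),\qquad u^*(B_{i:n})=\mathsf Q(B_i,B_{i+1})^*\mathsf K^*u^*(B_{i+1:n}).$$
These are the forward vectors of a system that reads words in reverse. For every $i$,
$$\mathsf f(B_{1:n})=\langle u^*(B_{i:n}),\mathsf Ku(B_{1:i})\rangle,\qquad\|u\|,\|u^*\|\le1 .$$
Take i.i.d. letters and $F(S)=\mathsf f(B_S)$. Lemma 2(b) applied to $B_{S_-}$ gives (6). Applied to the reversed word $B_{S_+}$, it gives (7). By a union bound, $F$ is reducible except with probability $C^Lm^{-m/(2q)}$.

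**Step 3: Blocks form a system, with constants independent of $b$.** For a block $B=x_{1:b}$, let $a_B(z)$ be the stationary density of $(x_{1:b},z_b)$ at $(B,z)$. For a preceding block $B^-$ ending in $x_0$, put
$$\mathcal M(B^-,B)=\mathcal Q(x_{b-1},x_b)\mathcal K\cdots\mathcal K\mathcal Q(x_0,x_1).$$
We have $b\ge2$ for large $L$. By A1 and Lemma 1(i),
$$a_B\le\kappa^2p_{b-1}(x_{1:b-1})\le\kappa^3p(B).$$
If $\|v\|_2\le1$, then pointwise
$$|\mathcal K\mathcal Q(x_0,x_1)v|\le\kappa^2\le\kappa^4\,\mathcal K\pi(\cdot,x_1).$$
The remaining operators preserve positivity, so $|\mathcal M(B^-,B)v|\le\kappa^4a_B\le\kappa^7p(B)$. Consequently,
$$
\mathsf K=\frac{\mathcal K}{\kappa},\qquad\mathsf Q(B^-,B)=\frac{\mathcal M(B^-,B)}{\kappa^7p(B)},\qquad\alpha(B)=\frac{a_B}{\kappa^7p(B)},\qquad\phi(B)=\phi_f(x_b)
$$
is a system. By (2), its table is $f(B_S)/\prod_{j\in S}\big(\kappa^8p(B_j)\big)$.

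Let $\Omega_P$ be the set of contexts for which this table is reducible for both $f=p$ and $f=g$. By Lemma 1(ii), the law of the blocks under any model is at most $\kappa^{4L}$ times an i.i.d. law. Step 2 therefore bounds the probability of $\Omega_P^c$ by $C^Lm^{-m/(2q)}$.

**Step 4: The forecast.** We may assume $\delta\le\kappa^{-b}/2$, since otherwise $C^L\delta\ge1$. Then $r_j=\kappa^8p(B_j)/w_j\in[1/3,1]$. On $\Omega_P$, the tables $F_f(S)=f(B_S)/\prod_{j\in S}w_j$ are therefore reducible. Their initialization error is at most $\kappa^{4mb}\delta\le\kappa^L\delta$.

Lemma 1(ii) gives $F_p([L])\ge(3\kappa^{12})^{-L}$, and $0\le F_g\le F_p$. If both final entries have error at most $\eta$, their clipped ratio has error at most $4\eta/F_p([L])$. By (8) and Lemma 1(iii),
$$|\hat y_t-y_t^P|\le C^L(\delta+2^{-qm})+\rho^{bL}.$$

For large $L$, we have $qm\ge bL/8$ and $m\log m/(2q)\ge cb^2L$. Since $b\to\infty$, each of $C^L2^{-qm}$, $C^Lm^{-m/(2q)}$ and $\rho^{bL}$ is eventually at most $\tfrac12e^{-cbL}$, for a smaller $c$. ∎

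### C.4 Proof of Theorem 1

Run the extension procedure on data from $P$, using the exact values $p'(B_S),g'(B_S)$ as inputs. Let $\delta$ be their largest difference from the values under $P$. Applying Proposition 1 to both models gives
$$|y_t^P-y_t^{P'}|\le C^L\delta+2\varepsilon_L\quad\text{on }\Omega_P\cap\Omega_{P'}.$$
This event has $P$-probability at least $1-2\varepsilon_L$.

For $n\le L$, Jensen's inequality bounds both $\|p_n-p'_n\|_2$ and $\|g_n-g'_n\|_2$ by $\|p_{L+H}-p'_{L+H}\|_2$. Each input word $B_S$ has density at most $\kappa^L$. Hence
$$\mathbb E_P\delta^2\le2(2\kappa)^L\|p_{L+H}-p'_{L+H}\|_2^2 .$$
Squaring the first bound, taking expectations and adjusting the constants proves the theorem. ∎

### C.5 Proof of Theorem 2

**Upper bound.** Suppose $p_\tau=p'_\tau$. On $L^2(\mu)\oplus L^2(\mu')$, with single observations as letters, take
$$
\mathsf K=\frac{\mathcal K\oplus\mathcal K'}{2\kappa},\qquad\mathsf Q=\frac{\mathcal Q\oplus\mathcal Q'}{\kappa},\qquad\alpha(x)=\frac{(\pi(\cdot,x),\pi'(\cdot,x))}{2\kappa^2},\qquad\phi=\frac{(1,-1)}2 .
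$$
This system has value $(p_n-p'_n)/(4\kappa(2\kappa^2)^n)$ on words of length $n$.

For i.i.d. letters with law $\nu$, the value vanishes almost surely on all subsequences of length at most $\tau$. Thus $\phi$ is orthogonal to the span in Lemma 2(a) with $m=\tau$, and
$$\|p_n-p'_n\|_2^2\le C^n\tau^{-\tau}\qquad(n>\tau).$$
Apply Theorem 1 with $L=\lceil\tau(\log\tau)^{5/6}\rceil$. Then $C^L=\tau^{o(\tau)}$. The remainder is eventually below $\tau^{-\tau}$, because $5/6+1/5>1$.

**Lower bound.** Rudin (1959) proves that for every $\tau$ there are signs $s_j\in\{\pm1\}$ with
$$\Big|\sum_{j=\tau+1}^{2\tau}s_je^{ij\omega}\Big|\le5\sqrt\tau\quad\text{for all real }\omega .$$
Fix $0<a\le1-1/\kappa$ and put $\lambda=a/(10\sqrt\tau)$. Let $\mathcal Z=[0,1)$ with Lebesgue measure, and write $C_k(z)=\cos2\pi kz$. Let $\varphi(x)=2x^{(1)}-1$, where $x^{(1)}$ is the first coordinate. Define
$$
K(z'\mid z)=1+2\lambda\sum_{j=\tau+1}^{2\tau}s_j\cos2\pi\big((j+1)z-jz'\big),
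$$
$$
Q(x'\mid x,z)=1+a\,\varphi(x')\chi(z),\qquad\chi=\tfrac12(C_{\tau+1}+C_{2\tau+1}).
$$
Both densities lie in $[1-a,1+a]$, so A1 holds. The stationary latent law is uniform.

The conditional expectation operator $\mathcal K^*$ sends $C_j$ to $\lambda s_jC_{j+1}$ for $\tau<j\le2\tau$. It annihilates all other $C_j$ with $j\ge1$. Hence
$$(\mathcal K^*)^k\chi=\pm\tfrac12\lambda^kC_{\tau+1+k}\qquad(1\le k\le\tau).$$
The product $\chi\cdot(\mathcal K^*)^k\chi$ has frequencies $k$, $\tau-k$, $2\tau+2+k$ and $3\tau+2+k$. For $k<\tau$, it has mean zero and is annihilated by $\mathcal K^*$.

Conditioning backwards from the last two times shows that $\mathbb E\prod_{t\in A}\chi(z_t)=0$ for every $A\subseteq[\tau]$ with $|A|\ge2$. Also $\mathbb E\chi(z_t)=0$. Therefore $p_\tau\equiv1$, which matches the i.i.d. uniform model $P'$. That model always forecasts $1/2$.

For $k=\tau$, the same computation gives $\mathbb E\chi(z_0)\chi(z_\tau)=\pm\lambda^\tau/8$. Since $\mathbb E[\varphi(x_t)\mid z_t]=a\chi(z_t)/3$,
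$$\big|\mathbb E_P\big[(y_t^P-\tfrac12)\,\varphi(x_{t+1-\tau})\big]\big|=a^2\lambda^\tau/144\qquad(t\ge\tau).$$
By Cauchy–Schwarz, $\mathcal E(P,P')\ge(a^2/144)^2\big(a^2/(100\tau)\big)^\tau$.

The formula for the least $\tau$ follows by inverting $\tau\log\tau$. ∎

### C.6 Proof of Theorem 3

Put $N_*=\binom{2J+L}{L}$. Since $L=o(J)$ and $J=O(\log T)$, we have $C^LN_*=T^{o(1)}$. Also $\varepsilon_L\le1/T$ for large $T$.

Fix $n\le L$. The sum defining $\mathsf S_n$ has at most $N_*$ terms. At each point, the kernel of $\Pi_i-\Pi_{i-1}$ has $L^1$ norm at most $C$ and squared $L^2$ norm at most $C2^{di}$. The terms of $\mathsf S_n$ are mutually orthogonal projections, so
$$
\sup_w\|\mathsf S_n(w,\cdot)\|_1\le C^nN_*,\qquad\sup_w\|\mathsf S_n(w,\cdot)\|_2^2\le C^nN_*2^{DJ}. \tag{9}
$$

**Step 1: Bias.** For $f\in\{p,g\}$, the function $f_n(x_{1:n})$ is an average of products
$$\prod_{s=1}^{n+1}Q(x_s\mid x_{s-1},z_s),$$
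each multiplied by a number in $[0,1]$ that does not depend on $x_{1:n}$. The average is over the stationary law of $(x_0,z_{1:n+1})$ and over $x_{n+1}\sim\nu$.

Differences of piecewise Taylor polynomials give $Q=\sum_{j\ge0}Q_j$ with $|Q_j|\le C2^{-\beta j}$. For each $z$, the function $Q_j$ is a polynomial of degree at most $r$ on each dyadic cube of side $2^{-j}$ in $[0,1]^{2d}$.

In the variable $x_s$, the product $\prod_sQ_{j_s}$ is piecewise polynomial of degree at most $2r$, at level $i_s=\max(j_s,j_{s+1})$. Without the observed edge, the level is $i_s=j_s$. If $\sum_sj_s\le J$, then $\sum_si_s\le DJ/d$, so $\mathsf S_n$ reproduces the product.

The remaining products have total sup norm at most
$$
C^{n+1}\sum_{k\ge1}\binom{J+k+n}{n}2^{-\beta(J+k)}\le C^{n+1}\binom{J+n}{n}\frac{2^{-\beta J}}{(1-2^{-\beta})^{n+1}},
$$
using $\binom{J+k+n}{n}\le\binom{J+n}{n}\binom{k+n}{n}$. Since $\mathbb E\hat f_n=\mathsf S_nf_n$, (9) bounds the bias uniformly by $T^{o(1)}2^{-\beta J}$.

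**Step 2: Variance.** The transition density of $(z_t,x_t)$ dominates $\kappa^{-4}\pi$. Its operator therefore has norm at most $1-\kappa^{-4}$ on mean-zero functions in $L^2(\pi)$. Correlations between the summands of $\hat f_n(w)$ thus decay geometrically beyond lag $n+H$.

For $t\ge2(M+L+H)$ there are at least $t/2$ summands. By (9), $p_n\le\kappa^n$ and Step 1,
$$
\sup_w\mathbb E\big(\hat f_n(w)-f_n(w)\big)^2\le T^{o(1)}\big(2^{DJ}/t+2^{-2\beta J}\big). \tag{10}
$$

**Step 3: Regret and running time.** The estimators use only $x_{1:t-M}$. By Lemma 1(ii), the joint law of these data and the context is at most $\kappa^4$ times the product of their marginal laws. There are at most $2^{L+1}=T^{o(1)}$ inputs, so $\mathbb E\delta^2$ also satisfies the bound (10). Proposition 1 gives
$$
\mathrm{Reg}_T\le2(M+L+H)+3T\varepsilon_L+T^{o(1)}\big(2^{DJ}\log T+T2^{-2\beta J}\big)=T^{\frac D{2\beta+D}+o(1)} .
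$$

For the running time, choose an orthonormal basis of the range of $\Pi_i-\Pi_{i-1}$ whose elements are supported on single cubes of level $\max(i-1,0)$. At any point, at most $C^nN_*$ of the resulting tensor basis functions are nonzero. Store the running sums of their coefficients in a search tree. Updates, evaluations and the extension procedure each take $T^{o(1)}$ operations per round.

**Step 4: Lower bound.** Let $\mathcal Z=\{\pm1\}$ with the uniform measure, and set
$$
K(z'\mid z)=1+azz',\qquad Q(x'\mid x,z)=1+z\,v_\omega(x,x'),\qquad v_\omega=a\varphi(x')+\sum_k\omega_k\psi_k(x,x'),
$$
where $\omega_k\in\{\pm1\}$.

To define the $\psi_k$, put $1/\eta=\lceil T^{1/(2\beta+D)}\rceil$ and divide $[0,1]^D$ into $\eta^{-D}$ cubes. When $D=d$, these are cubes in $x'$ alone. Fix a smooth nonzero function bounded by $1$ and supported inside the unit cube. Choose it orthogonal to affine functions along every line in the first coordinate of $x'$. Let $\psi_k$ be its rescaled copy on cube $k$, multiplied by $a\eta^\beta$. For a small constant $a\le1/4$, A1 and A2 hold. Moreover, $\|\psi_k\|_2^2\asymp\eta^{2\beta+D}\asymp1/T$.

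Let $\zeta_t=\mathbb E[z_t\mid x_{1:t}]$. Bayes' rule gives, for $t\ge2$,
$$
y_t^P=\frac12+\frac{a^2}6\zeta_t,\qquad\zeta_t=\frac{a\zeta_{t-1}+v_\omega(x_{t-1},x_t)}{1+a\zeta_{t-1}v_\omega(x_{t-1},x_t)} . \tag{11}
$$
Hence $v_\omega(x_{t-1},x_t)=(\zeta_t-a\zeta_{t-1})/(1-a\zeta_t\zeta_{t-1})$, a Lipschitz function of $(\zeta_{t-1},\zeta_t)\in[-1,1]^2$. Any forecaster therefore yields estimates $\hat v_t(x_{1:t})$ with
$$\sum_{t=3}^T\mathbb E\big(\hat v_t-v_\omega(x_{t-1},x_t)\big)^2\le C\,\mathrm{Reg}_T .$$

Suppose $\omega,\omega'$ differ only at $k$. By the chain rule, the Kullback–Leibler divergence between the laws of $(z,x)_{1:T}$ is at most $4\log\kappa+4\kappa^2T\|\psi_k\|_2^2\le C$. We use data processing and the Bretagnolle–Huber inequality $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009). They give $\int\min(p_{t-2},p'_{t-2})\ge c$.

By Lemma 1(i), $\min(p_t,p'_t)\ge\kappa^{-2}\min(p_{t-2},p'_{t-2})$. The two risks of $\hat v_t$, restricted to cube $k$, consequently sum to at least
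$$2\int\psi_k(x_{t-1},x_t)^2\min(p_t,p'_t)\ge c\|\psi_k\|_2^2 .$$
Average over $\omega$, and sum over $k$ and $t$. For some $\omega$,
$$\mathrm{Reg}_T\ge cT\eta^{2\beta}\ge c'T^{D/(2\beta+D)}.\qquad∎$$

### C.7 More Discussion of the Context Length and the Density Bound

**Long contexts are necessary.** Take the two-state model above with the bumps removed. By (11), $\partial\zeta_t/\partial\zeta_{t-1}\ge a/2$. Equation (11) and Lemma 1(i) also bound the variance of $\zeta_{t-n}$ from below, for $t\ge n+2$. By Lemma 1(ii), its conditional variance given $x_{t-n+1:t}$ is bounded below as well. Any function of the last $n$ observations therefore has excess risk at least $c(a/2)^{2n}$.

**Mixing alone does not give Theorem 2.** Let $\mathcal Z=\{\pm1\}^\tau$. At each step, rotate the coordinates cyclically with probability $a$, and otherwise resample uniformly. Then $K\ge1-a$, but $K$ is not bounded above uniformly in $\tau$.

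Use the emission of Appendix C.5, with $\chi$ the first coordinate. Any $\tau$ consecutive values of $\chi$ are independent uniform signs, so $p_\tau\equiv1$. However, $\mathbb E\chi(z_0)\chi(z_\tau)=a^\tau$. The transfer risk against the i.i.d. model is therefore at least $ca^{2\tau}$.
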